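# ON ACYCLIC NETWORKS, THE WORST FLOW-CUT GAP OF A LINE POOL IS LINEAR IN THE PATH FEEDBACK NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Path Constrained Network Flow* (PCN) problem, flow may only use the $(s,t)$-paths of a given line pool. How badly can max-flow min-cut fail on one given network, if pool and capacities are arbitrary? We answer this up to an absolute constant for every acyclic network $G$. Let $\varphi$ be the least number such that $G-\{s,t\}$ becomes a forest after deleting a set of arcs with at most $\varphi$ members on each $(s,t)$-path. Then the worst ratio of minimum cut to maximum fractional flow is $\Theta(\varphi+1)$, and it can be estimated within a constant factor in polynomial time. We also show that the worst integrality gap of an acyclic network lies between $\psi^{1/2-o(1)}$ and $O(\psi+1)$, for a second parameter $\psi\le\varphi$. This characterizes the classes of acyclic networks on which either gap is bounded, and the two answers differ. The upper bounds hold for all networks and come with approximation algorithms.

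## 1. Introduction

**Motivation.** A line plan assigns integer frequencies to the lines of a pool, subject to the capacities of a network. If every path is an admissible line, the maximum total frequency equals the capacity of a minimum cut. A planner then gets both an optimal plan and a bottleneck that explains why no more is possible. A restricted pool can destroy this equality.

Pools and capacities change with regulations, events and construction work, while the network stays. It is therefore natural to ask what the network alone guarantees. Puhl and Stiller [13] examined several special classes of networks. We treat every single acyclic network. This includes the time-expanded networks used in scheduling.

**Related Work.** The PCN problem is Problem ND34 of Garey and Johnson [6]. Puhl and Stiller [13] proved that it is as hard to approximate as MAX CLIQUE, even on chain graphs, and that it is NP-hard to decide whether an instance has an integrality gap or a dual gap. They solved the unit capacity case when $G-\{s,t\}$ is an outtree. The journal version [3] adds that the dual problem is as hard to approximate as SET COVER.

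General results on packing and covering bound the gaps in terms of the length or the number of the lines. Such bounds are far from the truth already on trees. For undirected trees, Garg, Vazirani and Yannakakis [7] proved that minimum cut and maximum integral flow differ by a factor of at most two. Aravind and Saxena [2] give a 4-approximation for packing prescribed paths in undirected graphs, in time that is fixed-parameter tractable in the size of a feedback edge set. Our parameter counts feedback arcs per path, so it can be constant when every feedback set is large.

Closest in spirit are the results of Poremba and Shepherd [12] and of Debgupta, Skutella and Warode [4]. They determine the flow-cut gap of each individual directed topology with two commodities and unrestricted paths. We know of no earlier result of this kind for arbitrary pools.

**Definition of the Gaps.** A *network* is a directed multigraph $G=(V,A)$ with a source $s$ and a sink $t$, in which each of the $m\ge1$ arcs lies on a simple directed $(s,t)$-path. It is *acyclic* if it has no directed circuit. Paths are identified with their arc sets, and $\log$ has base 2.

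**Definition 1.1.** An *instance* on $G$ consists of nonnegative integer capacities $c(a)$ and a pool $\mathcal P$ of $(s,t)$-paths, called *lines*. A *line plan* is an integer vector $y\ge0$ on $\mathcal P$ with $\sum_{P\ni a}y_P\le c(a)$ for all arcs $a$. Let $\nu$ be the maximum value $\sum_P y_P$ of a line plan, and $\nu^*$ the maximum without integrality. A *cut* is an arc set that meets every line, and $\tau$ is the minimum capacity of a cut. The *flow-cut gap* and the *integrality gap* of $G$ are
$$\gamma_{\rm cut}(G)=\sup\frac{\tau}{\nu^*},\qquad \gamma_{\rm int}(G)=\sup\frac{\nu^*}{\nu},$$
taken over all instances on $G$ with $\nu>0$.

From now on, a *cycle* is a cycle of $G-\{s,t\}$ with directions ignored. Two arcs between the same two nodes of this graph form a cycle. A *feedback set* is an arc set that meets all cycles. The *cyclomatic number* $\beta(H)$ of $H\subseteq A$ is the least number of arcs that meet all cycles in $H$.

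**Definition 1.2.** The *path feedback number* and the *cycle density* of $G$ are
$$\varphi=\min_B\max_P|P\cap B|,\qquad \psi=\max_{\mathcal Q}\frac{\beta(\bigcup\mathcal Q)}{|\mathcal Q|}.$$
Here $B$ ranges over the feedback sets, $P$ over all $(s,t)$-paths, and $\mathcal Q$ over the nonempty sets of $(s,t)$-paths.

An optimal $B$ has at most $\varphi|\mathcal Q|$ arcs in $\bigcup\mathcal Q$, so $\psi\le\varphi$. Moreover, $\varphi=0$ exactly if $G-\{s,t\}$ is an oriented forest.

**Results and Techniques.** The main result is the following.

**Theorem 1.3.** *Every acyclic network satisfies*
$$\frac{\varphi+1}{3\cdot10^6}\ \le\ \gamma_{\rm cut}(G)\ \le\ \varphi+1 .$$
*For acyclic networks, $\gamma_{\rm cut}(G)$ can be computed up to an absolute constant factor in polynomial time.*

The substance is the lower bound, which holds for each individual network. Being close to a forest along every path is thus the only way in which an acyclic network can guarantee approximate max-flow min-cut for all pools. We have not optimized the constant.

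**Theorem 1.4.** *There is an absolute constant $\delta>0$ such that every acyclic network satisfies*
$$\frac{\delta\sqrt\psi}{\log^3(\psi+2)}\ \le\ \gamma_{\rm int}(G)\ \le\ 48\psi+64 .$$

**Corollary 1.5.** *On any class of acyclic networks, $\tau/\nu$ is bounded over all instances if and only if $\varphi$ is bounded. Likewise, $\nu^*/\nu$ is bounded if and only if $\psi$ is bounded.*

Neither exponent of $\psi$ in Theorem 1.4 can be improved. There are acyclic networks with $\psi\le10$ and arbitrarily large $\varphi$, so the two conditions of the corollary differ.

The lower bounds cannot be obtained by locating a chain graph as in [13]. A network can have large gaps although any two inner nodes are joined by at most one path. Instead we find a set of arcs on which a *flow* can be switched on and off in any pattern. For flow values of one order of magnitude, this comes from the Sauer–Shelah lemma and a potential function in the spirit of partial coloring [11]. We then show that many orders of magnitude can be used at once without interference.

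Kozma and Moran [9] earlier applied shattering to orientations and flows, for other purposes. For Theorem 1.4 we also use the container argument of Kleitman and Winston [8]. The upper bounds adapt known rounding methods [1, 5].

**Structure of this Paper.** Sections 2 and 3 prove the lower bounds of Theorems 1.3 and 1.4. Section 3 also treats inapproximability. Section 4 discusses special networks, and Section 5 contains the upper bounds and the algorithms.

## 2. The Flow-Cut Gap of an Acyclic Network

Let $G^\circ$ arise from $G$ by giving each arc at $s$ or $t$ its own copy of that node. Degrees, forests and circulations refer to $G^\circ$, and circulations may take negative values. In particular, adding a circulation to an $(s,t)$-flow does not change its value.

Let $H\subseteq A$. A subset of $H$ is *even* if all its degrees are even. The even subsets form a vector space of dimension $\beta(H)$ over $GF(2)$, and each is the support of a circulation with values in $\{0,\pm1\}$. A set $T\subseteq H$ is *free* in $H$ if each of its subsets is the intersection of $T$ with an even subset of $H$. Any set that avoids a spanning forest of $H$ is free, as sums of fundamental cycles show.

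The arcs that lie on cycles of $H$ fall into *series classes*: two arcs are in the same class if they lie on the same cycles of $H$. A circulation on $H$ vanishes outside the classes and has constant absolute value on each class. A *thread* of $H$ is a maximal path, possibly closed, whose inner nodes have degree two in $H$. Directions are ignored here.

**Lemma 2.1.** *An arc set $H$ with $L$ leaves has at most $3\beta(H)+2L$ threads and at most $3\beta(H)$ series classes.*

*Proof.* We may assume that $H$ is connected and is not a cycle. Replace each thread by one edge. The result has $m'$ edges and $n'$ nodes with $2m'\ge3n'-2L$. Hence $3\beta(H)\ge3(m'-n')\ge m'-2L$.

For the second bound, contract all bridges and all but one arc of each class. This preserves $\beta$. The result is a single node with at most one loop, or it has minimum degree at least three. The same count applies. □

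A *unit flow* is a convex combination of incidence vectors of $(s,t)$-paths. In an acyclic network, every nonnegative $(s,t)$-flow of value one is a unit flow. Let $\mathcal B$ be the convex hull of the feedback sets. By the minimax theorem we can define
$$\varphi^*=\min_{z\in\mathcal B}\max_P z(P)=\max_{f\text{ unit flow}}\ \min_B f(B).$$
We first show that this relaxation loses only a constant factor.

**Lemma 2.2.** *Given $z\in\mathcal B$, one can find in polynomial time a feedback set $B$ with $|P\cap B|\le12z(P)+1$ for all $(s,t)$-paths $P$. In particular, $\varphi^*\le\varphi\le12\varphi^*+1$.*

*Proof.* Start with $B=\emptyset$. Let $K$ be the *core* of $G^\circ-B$, its largest subgraph of minimum degree at least two. Stop if $K$ is empty. Otherwise $z(K)\ge\beta(K)\ge1$, so by Lemma 2.1 some thread of $K$ has $z$-weight at least $1/3$. Choose a weighted median arc $b$ of this thread. The part of the thread from $b$ to either end, including $b$, then has weight at least $1/6$. Add $b$ to $B$ and repeat.

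Let $b,b'$ be consecutive arcs of the final set $B$ on a path $P$, where $b$ was chosen earlier than $b'$. Let $Q$ be the subpath between them, including both. When $b$ was chosen, no arc of $Q$ had been deleted, and both $b$ and $b'$ were in the core $K$. Then $K\cup Q$ has minimum degree at least two, so $Q\subseteq K$.

Deleting $b$ removes its whole thread from the core, so $b'$ is not on that thread. Hence $Q$ follows the thread from $b$ to one of its ends, and $z(Q)\ge1/6$. Every arc of $P$ lies in at most two such subpaths. Therefore $(|P\cap B|-1)/6\le2z(P)$. □

A family of sets *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. By the Sauer–Shelah lemma [16], a family on $n$ elements that shatters no set of size greater than $d$ has at most $\sum_{j\le d}\binom nj$ members.

**Lemma 2.3.** *Let $T$ be free in $H$. There is a set $S\subseteq T$ with $|S|\ge|T|/10$ such that, for every $X\subseteq S$, some $\{0,\pm1\}$-circulation $h$ on $H$ satisfies $\{a\in S:h_a=-1\}=X$.*

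*Proof.* Let $n=|T|\ge1$. For a $\{0,\pm1\}$-circulation $h$ on $H$ put $Z(h)=\{a\in T:h_a=-1\}$. As $T$ is free, every subset of $T$ has the form $Z(h)\cup Z(-h)$. So there are at least $2^{n/2}$ different sets $Z(h)$. Since $\sum_{j\le n/10}\binom nj\le2^{0.47n}$, they shatter a set of size greater than $n/10$. □

To switch a flow off with these circulations, its values on $T$ must be exactly one. The next lemma arranges this while changing the flow by a bounded amount.

**Lemma 2.4.** *Let $f\ge1$ on $H$, and let $N$ be free in $H$ with $f\le2$ on $N$. Let $d$ series classes of $H$ be declared forbidden. Then there is a set $S\subseteq H$ with*
$$|S|\ge\frac1{10}\Big(\frac{|N|}2-d-\frac{\beta(H)}{10}\Big)$$
*such that for every $X\subseteq S$ there is a circulation $h$ on $H$ with the following properties:*

1. *$|h|\le256$, and $h$ vanishes on the forbidden classes;*
2. *$f+h\ge0$ on $H$, $f+h=0$ on $X$, and $f+h\ge1$ on $S\setminus X$.*

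*Proof.* Write $\beta=\beta(H)$, and let $H'$ be $H$ without the forbidden classes. Consider the polytope of circulations $h$ on $H'$ with $f+h\ge1$ and $|h|\le255$. It contains $0$. On this polytope, let $h$ minimize
$$E(h)=\sum_{a\in N}\log(f_a+h_a)+2^{-10}\sum_C|h_C|^2 .$$
Here $C$ runs over the series classes of $H$, and $|h_C|$ is the absolute value of $h$ on $C$.

All terms are nonnegative, and $E(h)\le E(0)\le|N|\le\beta$. So the set $N'=\{a\in N:f_a+h_a\le4\}$ has at least $|N|/2$ elements. Moreover, at most $2^{10}\beta/255^2\le\beta/50$ classes have $|h_C|=255$. Call these classes *extreme*.

Let $Z=\{a\in H':f_a+h_a=1\}$. Extend a spanning forest of $H'\setminus Z$ to one of $H'$, and let $T$ consist of the arcs of $Z$ outside this forest. Then $T$ is free in $H'$, and $|T|=\beta(H')-\beta(H'\setminus Z)$. We show that $T$ is large.

Consider the even subsets of $H$ that avoid the forbidden classes, the extreme classes and $Z$. Avoiding a class is one linear condition, so they form a subspace of codimension at most $d+\beta/50+|T|$. As $N'$ is free in $H$, their intersections with $N'$ form a space of dimension at least
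$$r=|N|/2-d-\beta/50-|T| .$$
A binary space of dimension at least $r$ contains a vector with at least $r$ ones. So one of these even sets contains at least $r$ arcs of $N'$. Let $u$ be a $\{0,\pm1\}$-circulation with this support.

For small $|\varepsilon|$, the point $h+\varepsilon u$ lies in the polytope. The second derivative of $\log$ on $[1,4]$ is less than $-1/12$. By minimality and Lemma 2.1,
$$0\le\frac{d^2}{d\varepsilon^2}E(h+\varepsilon u)\Big|_{\varepsilon=0}\le-\frac r{12}+2\cdot2^{-10}\cdot3\beta .$$
Thus $r\le0.08\beta$, that is, $|T|\ge|N|/2-d-\beta/10$. Now apply Lemma 2.3 to $T$ and $H'$, and add the resulting circulations to $h$. □

The weight of a feedback set may be spread over many orders of magnitude of the flow. Switching off an arc of large flow may then block the circulations needed for smaller flows. The key point of the next proof is that each series class can be blocked by only a bounded number of scales.

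**Lemma 2.5.** *Let $G$ be acyclic. There are a set $S\subseteq A$ and positive rational weights $w$ on $S$ with $w(S)\ge\varphi^*/54000$ such that, for every $X\subseteq S$, some unit flow $g$ satisfies $g=0$ on $X$ and $g\ge w$ on $S\setminus X$.*

*Proof.* Let $f$ be a unit flow with $f(B)\ge\varphi^*$ for all feedback sets $B$. Let $F$ be a spanning forest of $G^\circ$ of maximum $f$-weight. For integers $i$, called *scales*, put
$$H_i=\{a:f_a\ge2^i\},\qquad N_i=\{a\notin F:2^i\le f_a<2^{i+1}\},\qquad\beta_i=\beta(H_i).$$
Let $I=\{i:N_i\ne\emptyset\}$ and $W=\sum_{i\in I}2^i|N_i|$. By maximality, $F\cap H_i$ is a spanning forest of $H_i$. Hence $N_i$ is free in $H_i$, and $\beta_i=\sum_{j\ge i}|N_j|$. It follows that
$$W\ge\frac{f(A\setminus F)}2\ge\frac{\varphi^*}2,\qquad\sum_{i\in I}2^i\beta_i\le2W.\tag{1}$$

Say that scale $j$ *claims* an arc $a$ if $a$ lies on a cycle of $H_j$ and $f_a<2^{j+9}$. Suppose that $j$ claims an arc $a$ of a series class $C$ of $H_i$. Then
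$$2^j\le\min_{e\in C}f_e<2^{j+9}.$$
The right inequality is clear, and so is the left one for $j\le i$. For $j>i$, a cycle of $H_j$ through $a$ is also a cycle of $H_i$, and therefore contains all of $C$. Consequently, at most nine scales claim arcs of $C$.

Form $J\subseteq I$ by taking each scale independently with probability $1/270$. For $i\in I$, forbid those classes of $H_i$ that contain an arc claimed by a scale in $J\setminus\{i\}$. Their number is independent of the event $i\in J$. Its expectation is at most $3\beta_i\cdot9/270=\beta_i/10$.

For $i\in J$, apply Lemma 2.4 to $H_i$, $N_i$ and $2^{-i}f$, and call the resulting set $S_i$. By (1),
$$\mathbb E\sum_{i\in J}2^i|S_i|\ \ge\ \frac1{2700}\sum_{i\in I}2^i\Big(\frac{|N_i|}2-\frac{\beta_i}5\Big)\ \ge\ \frac W{27000}\ \ge\ \frac{\varphi^*}{54000}.$$
Fix a set $J$ that attains at least the expectation.

Let $a\in S_i$. Lemma 2.4 with $X=\{a\}$ shows that $a$ lies on a cycle of $H_i$, that $f_a\le2^{i+8}$, and that its class is not forbidden. So $a$ is claimed by $i$ and by no other scale in $J$. In particular, the sets $S_i$ are disjoint. Let $S$ be their union, and put $w=2^i$ on $S_i$.

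Given $X\subseteq S$, let $h^i$ be $2^i$ times the circulation that Lemma 2.4 provides for $X\cap S_i$. Put $g=f+\sum_{i\in J}h^i$. There are two kinds of arcs.

- Suppose that $a$ is claimed by some $i\in J$. For every other $j\in J$, the arc lies on no cycle of $H_j$ or belongs to a forbidden class of $H_j$. Hence $g_a=f_a+h^i_a\ge0$. This also gives the required values on $S$.
- Suppose that no scale in $J$ claims $a$. Then $h^i_a\ne0$ implies $2^{i+9}\le f_a$. The bounds $|h^i_a|\le2^{i+8}$ for these $i$ sum to at most $f_a$. Hence $g_a\ge0$.

So $g$ is a nonnegative flow of value one. As $G$ is acyclic, it is a unit flow. □

**Theorem 2.6.** *Every acyclic network satisfies $\gamma_{\rm cut}(G)\ge(\varphi+1)/(3\cdot10^6)$.*

*Proof.* Suppose first that $\varphi^*>0$. Take $S$ and $w$ from Lemma 2.5, and let $\omega=w(S)$. Give the arcs of $S$ the capacities $w$, and all other arcs capacity $\omega$. Scaling these capacities to integers does not affect $\tau/\nu^*$. Let the pool consist of all $(s,t)$-paths with at least $\omega/2$ arcs in $S$.

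Each unit of frequency uses at least $\omega/2$ of the total capacity $\omega$ of $S$. Hence $\nu^*\le2$.

Let $X$ be an arc set of capacity less than $\omega/2$. Then $X\subseteq S$, and there is a unit flow $g$ that avoids $X$ and has $g(S)\ge w(S\setminus X)>\omega/2$. One of the paths of $g$ has more than $\omega/2$ arcs in $S$. This path is a line, so $X$ is not a cut. Hence $\tau\ge\omega/2$.

We obtain $\gamma_{\rm cut}(G)\ge\varphi^*/216000$, which also holds for $\varphi^*=0$. The theorem follows from $\gamma_{\rm cut}(G)\ge1$ and $\varphi+1\le12\varphi^*+2$. □

This pool has a short description, but it may be exponentially large. That cannot be avoided, because the greedy bound for set cover gives $\tau/\nu^*\le1+\ln|\mathcal P|$.

## 3. The Integrality Gap and Inapproximability

We use the Chernoff bound in the form $\Pr[X\ge b]\le2^{-b}$ for binomial $X$ and $b\ge6\,\mathbb EX$.

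**Theorem 3.1.** *Every acyclic network satisfies $\gamma_{\rm int}(G)\ge\delta\sqrt\psi/\log^3(\psi+2)$, for an absolute constant $\delta>0$.*

*Proof.* For an integer $q\ge1$, call $S\subseteq A$ *$q$-flexible* if for every $Y\subseteq S$ there is a multiset $\mathcal Q(Y)$ of at most $q$ $(s,t)$-paths that uses each arc of $Y$ once or twice, and no arc of $S\setminus Y$. Let $k$ be the maximum of $|S|/q$ over all such pairs.

*Step 1: $k\ge\psi/10$.* Let $H$ be a union of $q$ paths with $\beta(H)=\psi q$. Among the nonnegative integral flows of value $q$ with support $H$, let $g$ have the most arcs of value one. The arcs with $g\ge2$ contain no cycle, since otherwise we could push flow around it until another arc has value one. Extend these arcs to a spanning forest of $H$. Its complement $T$ is free, has $\psi q$ arcs, and satisfies $g=1$ on $T$.

Take $S\subseteq T$ from Lemma 2.3. For $Y\subseteq S$, let $h$ be the circulation for $X=S\setminus Y$. By acyclicity, $g+h$ decomposes into $q$ paths. So $S$ is $q$-flexible.

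It now suffices to prove $\gamma_{\rm int}(G)=\Omega(\sqrt k/\log^3k)$ for large $k$. All terms $o(1)$ refer to $k\to\infty$. Fix a pair $S,q$ that attains $k$, and put
$$n=|S|=kq,\qquad p=k^{-1/2},\qquad\ell=\log k .$$
The *size* of a path is its number of arcs in $S$. Two paths *meet* if they share an arc of $S$. Let $Y$ contain each arc of $S$ independently with probability $p$.

*Step 2: Paths of about equal size.* At most $q'=\lfloor2n/k^2\rfloor$ paths of $\mathcal Q(Y)$ have size greater than $k^2$. Let $\mathcal U$ be the family of all $U\subseteq S$ for which at most $q'$ paths use each arc of $U$ once or twice, and no other arc of $S$. A nonempty set shattered by $\mathcal U$ is $q'$-flexible. By the choice of $k$, it has at most $kq'\le2q$ elements. The Sauer–Shelah lemma gives $|\mathcal U|\le(ek/2)^{2q}$.

Hence $Y$ contains a member of $\mathcal U$ with at least $pn/4$ elements with probability at most
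$$(ek/2)^{2q}\,p^{\,q\sqrt k/4}=o(1).$$
The paths of $\mathcal Q(Y)$ of size less than $\sqrt k/4$ cover at most $pn/4$ arcs of $S$. Also, $3pn/4\le|Y|\le2pn$ with probability $1-o(1)$. So with probability at least $1/2$, the paths of $\mathcal Q(Y)$ with size between $\sqrt k/4$ and $\min\{k^2,2pn\}$ have total size at least $pn/4$.

This range is covered by at most $2\ell$ dyadic intervals. Thus it contains a number $\Lambda$ such that the paths of $\mathcal Q(Y)$ with size in $[\Lambda,2\Lambda)$ have expected total size at least $pn/(16\ell)$.

Let $\mathcal C$ be the set of all paths with size in $[\Lambda,2\Lambda)$. For $P\in\mathcal C$, let $\mu(P)$ be its expected multiplicity in $\mathcal Q(Y)$. Put $u=pn/\Lambda\ge1/2$ and $M=\mu(\mathcal C)$. Then
$$M\ge\frac u{32\ell},\qquad\sum_{P\ni a}\mu(P)\le2p\quad\text{for all }a\in S.\tag{2}$$

*Step 3: Every $\mathcal A\subseteq\mathcal C$ with $\mu(\mathcal A)\ge M/k$ contains a path that meets members of $\mathcal A$ of total mass at least $\mu(\mathcal A)/(40u\ell)$.*

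Apply the Cauchy–Schwarz inequality to the $\mu$-loads that $\mathcal A$ puts on the arcs of $S$. This gives
$$\sum_{P,P'\in\mathcal A}\mu(P)\mu(P')\,|P\cap P'\cap S|\ge\frac{(\Lambda\mu(\mathcal A))^2}n .$$
So some $P\in\mathcal A$ satisfies
$$\sum_{P'\in\mathcal A}\mu(P')\,|P\cap P'\cap S|\ \ge\ \frac{p\Lambda\,\mu(\mathcal A)}u\ \ge\ \frac1{128k\ell}.\tag{3}$$
Let $b=20p\Lambda\ell\ge5\ell$. The paths of $\mathcal Q(Y)$ use only arcs of $Y$ within $S$, each at most twice. Hence the terms in (3) with $|P\cap P'\cap S|>b$ sum to at most
$$2|P\cap S|\cdot\Pr[\,|P\cap Y|>b\,]\le4k^2\,2^{-b}\le4k^{-3}.$$
The other terms therefore sum to at least $p\Lambda\mu(\mathcal A)/(2u)$. Dividing by $b$ proves the claim. For each such $\mathcal A$, fix a path $P(\mathcal A)$ with this property.

*Step 4: Random paths are rarely disjoint.* Let $r=\lceil80u\ell^2\rceil$. Consider a sequence of $r$ paths of $\mathcal C$, no two of which meet. Start with $\mathcal A=\mathcal C$, and repeat the following while $\mu(\mathcal A)\ge M/k$. If $P(\mathcal A)$ is not in the sequence, remove it from $\mathcal A$. Otherwise mark it, and remove all paths that meet it, including itself.

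By Step 3, at most $1+40u\ell\ln k\le r/2$ paths are marked. The final set $\mathcal A$ has mass less than $M/k$ and contains all unmarked paths of the sequence. It depends only on the set of marked paths.

Now draw $r$ paths independently from the distribution $\mu/M$. Take a union bound over the marked positions, and condition on the paths in these positions. The probability that no two of the $r$ paths meet is then at most $2^rk^{-r/2}=(2p)^r$.

*Step 5: The instance.* Let the pool consist of $R=\lceil u/p\rceil\le2u/p$ independent samples from $\mu/M$. Give the arcs of $S$ capacity one, and all other arcs capacity $R$. By Step 4,
$$\Pr[\nu\ge r]\le\binom Rr(2p)^r\le(4eu/r)^r=o(1).$$

By (2), an arc of $S$ lies on at most $2pR/M\le128\ell$ samples in expectation. Call a sample *good* if each of its arcs in $S$ lies on fewer than $768\ell$ other samples. A sample fails to be good with probability at most $2k^22^{-768\ell}$. So with probability $1-o(1)$, at least half of the samples are good. Giving each good sample frequency $1/(769\ell)$ is feasible.

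Some outcome therefore has $\nu\le80u\ell^2$ and $\nu^*\ge u\sqrt k/(1538\ell)$. □

Large gaps on a fixed network do not by themselves imply computational hardness. But once $\varphi$ is well above $\log m$, the reduction of [13] can be carried out inside the given network.

**Theorem 3.2.** *Let $G$ be acyclic, and let $\Gamma$ be a graph with $r\le\sqrt{\varphi/\log(m+1)}$ nodes. One can construct in polynomial time an instance on $G$ whose line plans correspond to the cliques of $\Gamma$, with equal values.*

*Proof.* Let $\pi(v)$ be the number of $(v,t)$-paths. At each inner node, keep one outgoing arc whose head has the largest $\pi$. The other arcs leaving inner nodes form a feedback set. Along each of them $\pi$ at least halves, so $\varphi\le\log\pi(s)$.

Let $v_0,\dots,v_\chi$ be a longest sequence of nodes with at least two $(v_{j-1},v_j)$-paths for every $j$. It can be found by dynamic programming. Walk along any $(s,t)$-path, and start a new piece whenever the current piece ceases to be the only path between its ends. At most $\chi$ pieces are completed, and their last arcs determine the path. Hence $\pi(s)\le(m+1)^\chi$, and $\chi\ge r^2$.

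Assign a separate index $j$ to each node of $\Gamma$ and to each nonadjacent pair. For every index, fix two $(v_{j-1},v_j)$-paths, and give capacity one to an arc that lies on the first path only. All other arcs get capacity $r$. The line of a node $x$ takes the first path at the indices of $x$ and of the pairs containing $x$, and the second path elsewhere. Extend it to $s$ and $t$. By acyclicity it is a path. The feasible line plans are exactly the incidence vectors of cliques. □

It is NP-hard to approximate MAX CLIQUE on $r$ nodes within $r^{1-\varepsilon}$ [18]. This gives the following.

**Corollary 3.3.** *Suppose that a class of acyclic networks contains, for every $j$, a network with $\varphi\ge j$ that can be constructed in time polynomial in $j$. Then for some $\varepsilon>0$ it is NP-hard to approximate $\nu$ within $m^\varepsilon$ on this class.*

## 4. Grids, Butterflies and Layered Networks

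**Grids and Butterflies.** Consider the $a\times b$ grid with $2\le a\le b$, directed from one corner to the opposite one, with $s$ and $t$ attached to these corners. The arcs in the short direction form a feedback set, so $\varphi\le a-1$. The grid is a union of $a+b$ paths, so $\psi\ge(a-1)(b-1)/(a+b)$. Its flow-cut gap is thus $\Theta(a)$, however long it is.

Next, attach $s$ and $t$ to the inputs and outputs of the butterfly network of dimension $k$. It is a union of $2^{k+1}$ paths and has cyclomatic number greater than $(k-1)2^k$. So $(k-1)/2\le\psi\le\varphi\le k$, and the flow-cut gap is $\Theta(k)$. Yet any two inner nodes are joined by at most one directed path.

**Hypergraphs.** Given a $k$-partite $k$-uniform hypergraph, represent each vertex by an arc of capacity one. Join consecutive parts completely by arcs of large capacity, and attach $s$ and $t$ in the same way. Then $\varphi\le k-1$. Hyperedges become lines, line plans become matchings, and minimum cuts become minimum vertex covers.

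Delete a point and the lines through it from a projective plane of order $k-1$. The resulting hypergraph has $\nu=1$ and $\nu^*=k-1\ge\psi$. So the upper bound of Theorem 1.4 has the right order.

**Separating the Two Gaps.** The next construction is modeled on the layered random graphs of Pyber, Rödl and Szemerédi [14].

**Theorem 4.1.** *For every large $k$ there is an acyclic network with $\psi\le10$ and $\varphi\ge k/16$.*

*Proof.* For $0\le i\le k$, put $x_i=4k\,2^{k-i}$. Let $n=2^{x_0}$, and let $V_i$ be a layer of $n_i=n2^{-x_i}$ nodes. Note that $n_i/n_{i-1}\ge16^k$. For $i\ge1$, give each node of $V_i$ two outgoing arcs with independent uniform heads in $V_{i-1}$. Join $s$ to $V_k$, and $V_0$ to $t$.

By the Chernoff bound for the lower tail, with probability at least $1-n\exp(-16^k/k^2)=1-o(1)$ every in-degree is at least $1-1/k$ times its mean. Assume this, and choose a path by a uniform start in $V_k$ and fair coin flips. It uses each arc leaving $V_i$ with probability at least $1/(8n_i)$. Every feedback set contains at least $2n_i-(n_i+n_{i-1})\ge n_i/2$ arcs from $V_i$ to $V_{i-1}$. Hence $\varphi\ge k/16$.

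To bound $\psi$, encode each path by its start node and $k$ bits. Fix $q$ codes, and put $y=\log(n/q)\ge0$. Follow the $q$ paths one after another, revealing the head of an arc when it is first used. Call such a step a *hit* if the head has been visited before. The cyclomatic number of the union is at most the number of hits.

Call $V_i$ *large* if $x_i\le y/2$. A head revealed in a large layer is a hit with conditional probability at most $q/n_i\le2^{-y/2}$. At most $qk$ heads are revealed. So the probability of at least $4q$ hits in large layers is at most $2^{qk}2^{-2yq}$. There are at most $(e\,8^{-k}2^y)^q$ sets of $q$ codes. The total failure probability is therefore at most $\sum_{q\ge1}(e\,4^{-k})^q=o(1)$.

Let $j$ be the largest index with $x_j>y/2$. The layers $V_j$ and $V_{j-1}$ receive at most $q$ hits each. For $i\le j-1$ we have $n_i<q$, so at most $4q$ arcs leave these layers in total. This bounds all remaining hits. Altogether there are at most $10q$ hits. □

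## 5. Tractable Networks

The two rounding results below do not need acyclicity. For the running times, the pool is given explicitly.

**Cuts.** The incidence matrix of arcs and directed paths in an oriented forest is a network matrix, and hence totally unimodular [17, Theorem 13.20]. We combine this with the selection of a heavy piece, as in Alon's argument for $d$-intervals [1].

**Theorem 5.1.** *Every instance on any network satisfies $\tau\le(\varphi+1)\nu^*$. A cut of capacity at most $(12\varphi+2)\nu^*$ can be found in polynomial time.*

*Proof.* Let $B$ be a feedback set with at most $k$ arcs on each line. In $G^\circ$, give each arc of $B$ a private copy of its head. The result is an oriented forest, in which every line falls into at most $k+1$ directed paths.

By duality, there is a vector $x\ge0$ with $x(P)\ge1$ for all lines and $\sum_ac(a)x_a=\nu^*$. From each line select a piece of $x$-weight at least $1/(k+1)$. Then $(k+1)x$ is a fractional cut for the selected pieces. Total unimodularity yields an integral one, of capacity at most $(k+1)\nu^*$. Taking $k=\varphi$ proves the first claim.

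For the algorithm, minimize $\max_{P\in\mathcal P}z(P)$ over $z\in\mathcal B$. Linear optimization over $\mathcal B$ is a spanning forest problem, so the ellipsoid method applies. The optimum is at most $\varphi$, and Lemma 2.2 gives a set $B$ with $k\le12\varphi+1$. □

In an acyclic network, the constraints for *all* paths can be separated by a longest path computation. So $\varphi^*$ can be computed in polynomial time. With Lemma 2.2 and Theorem 2.6, this completes the proof of Theorem 1.3.

For $\varphi=0$, total unimodularity gives $\nu=\tau$ and an exact polynomial algorithm for arbitrary capacities. This elementary case answers the two closing questions of [13], on $(s,t)$-extended outtrees and on $(s,t)$-extended (oriented) trees.

**Line Plans.** The next proof applies the sampling method of Ene, Har-Peled and Raichel [5]. Lemma 2.1 supplies the sparsity that this method requires.

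**Theorem 5.2.** *On any network, a line plan of expected value at least $\nu^*/(48\psi+64)$ can be found in randomized polynomial time.*

*Proof.* Put $\kappa=3\psi+4$. A *cell* of a set $\mathcal Q$ of lines is a nonempty set of the form $\{P\in\mathcal Q:a\in P\}$. The union of $\mathcal Q$ has at most $2|\mathcal Q|$ leaves, and the arcs of one thread define the same cell. By Lemma 2.1, there are at most $\kappa|\mathcal Q|$ cells.

Take an optimal fractional plan, keep its integer part, and reduce the capacities accordingly. Let $y$ be the fractional part, $|y|$ its value, and $c$ the reduced capacities. A *conflict* is a set $C$ of $c(a)+1$ lines with positive $y$ through a common arc $a$. Note that $|C|\ge2$. Write $y^C=\prod_{P\in C}y_P$.

Let $\mathcal Q$ contain each line independently with probability $y_P/2$. We have $1-y_P/2\ge2^{-y_P}$ and $\sum_{P\ni a}y_P\le c(a)$. So a conflict $C$ is a cell of $\mathcal Q$ with probability at least $y^C2^{-|C|}2^{-c(a)}=2\cdot4^{-|C|}y^C$. The expected number of cells is at most $\kappa|y|/2$. Hence
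$$\sum_C4^{-|C|}y^C\le\kappa|y|/4.\tag{4}$$

Now sample each line with probability $\varepsilon y_P$, where $\varepsilon\le1/4$. While some arc is overloaded, drop a line through it. Each drop destroys a conflict in the sample. By (4), the expected number of remaining lines is at least
$$\varepsilon|y|-\sum_C\varepsilon^{|C|}y^C\ \ge\ \varepsilon|y|-4\varepsilon^2\kappa|y| .$$
For $\varepsilon=1/(8\kappa)$, this equals $|y|/(16\kappa)$. The algorithm need not know $\psi$. It is a fraction with numerator and denominator at most $m$, so we can try all candidates and return the best plan. □

This completes the proof of Theorem 1.4. Corollary 1.5 follows from the two theorems, because $\nu\le\nu^*\le\tau$ and $\psi\le\varphi$.

Since there are never more than $m$ cells, the right side of (4) can also be replaced by $m/2$. Taking $\varepsilon=1/(4\sqrt m)$ then gives $\nu\ge\nu^*/(4\sqrt m)-1/2$, and hence the known bound $\gamma_{\rm int}(G)=O(\sqrt m)$. A long chain of pairs of parallel arcs has $\psi=\Theta(m)$. So the exponent $1/2$ in Theorem 1.4 is optimal as well.

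As functions of $\varphi$, both approximation ratios have the best possible order. For large $k$, $k$-dimensional matching cannot be approximated within $k/13$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$ [10]. Vertex cover in $k$-partite $k$-uniform hypergraphs is NP-hard to approximate within $k/2-1$ for large $k$ [15]. By Section 4, both problems occur on acyclic networks with $\varphi<k$.

Finally, acyclicity cannot be dropped from the lower bounds. Take a bidirected path on $n$ nodes, and join both of its ends to $s$ and to $t$. There are only four $(s,t)$-paths, so $\tau\le4\nu$, whereas $\varphi\ge\psi\ge(n-1)/2$.

Two questions remain open. Which parameter determines the flow-cut gap of networks with directed circuits? Can the integrality gap of an acyclic network also be computed up to a constant factor in polynomial time?
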